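# Evolving Conjunctions Without Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valiant's basic example of an evolvable class is that of the monotone conjunctions, or dually disjunctions, over the uniform distribution. Existing proofs for the natural representation rely on mutations that swap one variable for another, and they either exclude long initial hypotheses or treat them separately. We give a shorter proof in which a mutation only adds or deletes a variable. The tolerance is placed just below the gain from adding a correct variable at one critical length, so that selection carries out the swaps by itself. The analysis rests on one identity. It holds from every starting conjunction, with a single tolerance, neighborhoods of size at most $n+1$, and $O(n+\log(1/\varepsilon))$ generations.

## 1 Introduction

We consider how little is needed to prove that a class of mechanisms can evolve. In the model introduced by Valiant [1, 2], a hypothesis is repeatedly replaced by one of its mutations, and selection sees only the average agreement of each mutation with an unknown ideal function. The main theorem of [1], Theorem 5.1 there, states that over the uniform distribution this suffices to evolve monotone conjunctions and disjunctions, in their natural representations and from any starting point.

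The proof in [1] uses additions, deletions and swaps of variables. It needs eight claims about their effects, a coupon collector argument, and a preliminary phase for long hypotheses. Diochnos and Turán [3] simplified the analysis of this swapping algorithm by characterizing the best short approximations to a conjunction. Kanade, Valiant and Vaughan [4] showed that some addition, deletion or swap noticeably improves any short hypothesis that is not yet accurate, and they admit only short hypotheses as representations. These two are the simplest earlier proofs that we know. Diochnos [5] studied a mechanism that flips variables independently, so that a swap is a double flip. Feldman's general simulations [6, 7] can work with a fixed tolerance, but their representations encode the state of a learning algorithm and are not conjunctions.

Our proof dispenses with swaps, best approximations and coupon collecting. One formula for the effect of adding a variable yields three rules of motion, and the theorem is read off from these. Long hypotheses need no separate treatment, since the rule that shortens them is also the rule that discards wrong variables at the critical length. This also closes a gap in the preliminary phase of [1], described in Section 4.

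Several ingredients are borrowed. The logarithmic cutoff on length, the use of Hoeffding's bound and the passage to disjunctions are from [1]. So is the observation that adding a correct variable gains slightly more than adding a wrong one, which Proposition 5.1 there uses with a fixed starting point and a redundant representation. The idea of making the tolerance act as a threshold test on the ideal function appears in Feldman's simulation [6]. What we add is that one such threshold, applied to additions and deletions alike, admits correct variables and lets only wrong ones leave.

## 2 Conjunctions and Their Performance

Inputs $x$ are drawn uniformly from $\{-1,1\}^n$. A set $V\subseteq\{1,\dots,n\}$ represents the monotone conjunction $c_V$, which is $+1$ when $x_i=1$ for all $i\in V$ and is $-1$ otherwise. This is the *natural representation*, and $|V|$ is its *length*. Monotone disjunctions are represented by sets in the same way. We write $V+i$ and $V-i$ for the addition and deletion of a variable, and $W$ for the set that represents the ideal function.

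**Definition 2.1** *The* performance *of $V$ is $P(V)=\mathbf{E}[c_V(x)c_W(x)]$. Its* empirical performance *$v(V)$ is the mean of $c_V(x)c_W(x)$ over $s$ independent inputs.*

The two conjunctions are both true with probability $2^{-|V\cup W|}$. Since performance is one minus twice the probability of disagreement,

$$P(V)=1-2\left(2^{-|V|}+2^{-|W|}-2\cdot 2^{-|V\cup W|}\right). \tag{1}$$

For $i\notin A$, the gain $\Delta(A,i)=P(A+i)-P(A)$ is therefore

$$\Delta(A,i)=\begin{cases}2^{-|A|} & \text{if } i\in W,\\[2pt] 2^{-|A|}-2^{1-|A\cup W|} & \text{if } i\notin W.\end{cases} \tag{2}$$

## 3 Definition of Evolvability

We recall the model of [1], specialized to these representations.

**Definition 3.1** *A $p$-neighborhood assigns to each $V$ a set $N(V)$ of at most $p$ representations, including $V$, and gives each of them probability at least $1/p$. The set can be listed and sampled in time polynomial in $n$ and $1/\varepsilon$.*

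**Definition 3.2** *An* evolution step *from $V$ with tolerance $t$ computes $v(V')$ for every $V'\in N(V)$, using fresh inputs. It calls $V'$* beneficial *if $v(V')-v(V)\ge t$,* deleterious *if $v(V')-v(V)<-t$, and* neutral *otherwise. The* pool *consists of the beneficial neighbors if there are any, and of the neutral ones if not. The next hypothesis is drawn from the pool in proportion to the neighborhood probabilities.*

The pool is never empty, because $V$ is neutral. It will not matter whether the neighbors share one sample.

**Definition 3.3** *The class is* evolvable *if there are a $p$-neighborhood, a tolerance $t$, a sample size $s$ and a number of generations $g$, depending only on $n$ and $\varepsilon$ and with $p,1/t,s,g$ polynomially bounded in $n$ and $1/\varepsilon$, such that for every $W$ and every starting hypothesis, the hypothesis after $g$ steps has performance greater than $1-\varepsilon$ with probability greater than $1-\varepsilon$.*

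These are the conventions of the proof in [1], where the neighborhood depends on $\varepsilon$ and the tolerance involves a rounded logarithm, as ours will. Two displayed definitions in [1] show a sum in place of the mean, and factors $1\pm t$ in place of an additive tolerance. Its proof uses the mean and the additive tolerance, as does the journal version [2]. That version also lets $t$ vary with the current hypothesis. We do not use this freedom, so our proof serves for both versions.

## 4 Limits of a Small Tolerance

This section explains our choice of tolerance and is not needed for the proof. The algorithm of [1] has a cutoff $q=\lceil\log_2(dn/\varepsilon)\rceil$, for a constant $d$, and takes $t=2^{-2q-1}$ in order to detect swaps. It relies on neutral deletions to shorten hypotheses longer than $q$. But such deletions need not be neutral.

**Proposition 4.1** *If $|W|=2$ and $V$ is a set of $q+1$ variables disjoint from $W$, then $P(V)<1/2$, and every deletion from $V$ lowers performance by $2^{-q-1}$.*

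**Proof** By (1), $P(V)=1/2-2^{-q-1}$. By (2), $\Delta(V-i,i)=2^{-q}-2^{1-(q+2)}=2^{-q-1}$ for each $i\in V$. ■

This loss is $2^q$ times the tolerance, so that algorithm stays at $V$ for as long as its estimates are accurate. A tolerance that varies with the hypothesis, as permitted in [2], avoids the obstacle. We shall instead use a tolerance of nearly $2^{-q}$ everywhere.

## 5 Evolving Conjunctions and Disjunctions

We need one outside result.

**Fact 5.1** *(Hoeffding [8]) The mean of $m$ independent random variables with values in $[a,b]$ exceeds its expectation by $\gamma>0$ or more with probability at most $\exp(-2m\gamma^2/(b-a)^2)$. The same bound holds for falling short by $\gamma$ or more.*

**Theorem 5.1** *Over the uniform distribution, monotone conjunctions and monotone disjunctions are evolvable in their natural representations. One can take $p=n+1$, $t=\Theta(\varepsilon)$, $g=O(n+\log(1/\varepsilon))$ and $s=O(\varepsilon^{-4}\log(n/\varepsilon))$.*

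**Proof** We may assume $\varepsilon\le 1/2$. Put

$$q=\lceil\log_2(4/\varepsilon)\rceil,\qquad \delta=2^{-q},\qquad t=\delta-\delta^2,$$

$$g=12n+\lceil 8\ln(2/\varepsilon)\rceil,\qquad s=\lceil 8\delta^{-4}\ln(4(n+1)g/\varepsilon)\rceil .$$

The neighborhood of $V$ consists of $V$, all deletions $V-i$, and, if $|V|\le q$, all additions $V+i$. Its members have equal probabilities.

Call a step *accurate* if each of its empirical performances differs from the true one by less than $\delta^2/2$. Such a step measures every change in performance with error less than $\delta^2$. Hence a gain of at least $\delta$ is beneficial, and a gain of at most $\delta-2\delta^2$ is not. Likewise a loss of at least $\delta$ is deleterious, and a loss of at most $\delta-2\delta^2$ is not.

From (2) we read off that, for $i\notin A$,

$$\Delta(A,i)\ge\delta \quad\text{if } |A|\le q \text{ and } i\in W, \tag{3}$$

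$$\Delta(A,i)\le-\delta \quad\text{if } |A|\le q \text{ and } W\subseteq A, \tag{4}$$

$$\Delta(A,i)\ge 0 \quad\text{if } W\not\subseteq A, \tag{5}$$

$$\Delta(A,i)\le\delta-2\delta^2 \quad\text{if } |A|\ge q\ge|W| \text{ and } i\notin W. \tag{6}$$

For (6), use $|A\cup W|\le 2q$ when $|A|=q$, and $\Delta(A,i)<\delta/2\le\delta-2\delta^2$ when $|A|>q$.

**Claim 5.1** *In an accurate step from $V$ the following hold.*

*(a) If $|V|\le q$ and $W\not\subseteq V$, then a variable is added. If moreover $|V|=q\ge|W|$, that variable is in $W$.*

*(b) If $|V|\le q$ and $W\subseteq V$, then a variable outside $W$ is deleted, unless $V=W$, in which case nothing changes.*

*(c) If $|V|>q\ge|W|$, then the pool contains a deletion. If moreover $|V|=q+1$, no variable of $W$ is deleted.*

We verify the three parts in turn.

(a) Adding a missing variable of $W$ is beneficial by (3), so a beneficial neighbor is chosen. No deletion is beneficial, by (5). When $|V|=q\ge|W|$, no addition from outside $W$ is beneficial, by (6).

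(b) By (4), every addition is deleterious and every deletion of a variable outside $W$ is beneficial. By (3), the other deletions are deleterious.

(c) Some variable of $V$ lies outside $W$, and by (6) its deletion is not deleterious. So the pool contains either this deletion or a beneficial neighbor, which must also be a deletion. When $|V|=q+1$, deleting a variable of $W$ is deleterious by (3).

Next we account for chance. By Fact 5.1, a given estimate errs by $\delta^2/2$ or more with probability at most $2\exp(-s\delta^4/8)$, whatever the earlier history. There are at most $(n+1)g$ estimates, so all $g$ steps are accurate except with probability at most $\varepsilon/2$.

Call a step a *move* if it changes the hypothesis. To select from a pool of size $b$, list it with $V$ last if $V$ is present, draw an independent uniform $u\in(0,1]$, and take the member in position $\lceil ub\rceil$. Whenever $u\le 1/2$, the step is a move unless the pool is $\{V\}$. By Fact 5.1, at least $g/4\ge 3n$ steps have $u\le1/2$, except with probability at most $e^{-g/8}<\varepsilon/2$.

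With probability greater than $1-\varepsilon$, then, all steps are accurate and at least $3n$ of them have $u\le 1/2$. We show that every such run succeeds.

Suppose first that $|W|>q$. By (a), every hypothesis of length at most $q$ grows, while a longer one loses at most one variable in a step. So the length is at least $q$ from step $q$ onward, and $q<n\le g$. By (1), the final performance exceeds $1-4\delta\ge1-\varepsilon$.

Now suppose that $|W|\le q$. The moves come in three stages, any of which may be empty.

1. A hypothesis longer than $q$ shrinks to length $q$, by (c). A shorter one grows until it has length $q$ or contains $W$, by (a). This takes at most $n$ moves.
2. While $|V|=q$ and $W\not\subseteq V$, one move adds a variable of $W$, by (a), and the next deletes a variable outside $W$, by (c). This takes at most $2|W|$ moves.
3. Now $|V|\le q$ and $W\subseteq V$. By (b), at most $n-|W|$ deletions lead to $W$, which is never left.

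So $W$ is reached within $3n$ moves. Until it is reached, the Claim shows that the pool is never $\{V\}$, so every step with $u\le 1/2$ is a move. The final hypothesis is therefore $W$, which has performance $1$.

Finally, the disjunction of the variables in $V$ is $-c_V(-x)$. Its product with the ideal disjunction is $c_V(-x)c_W(-x)$, and $-x$ is uniform. True performances are thus unchanged and empirical ones have the same joint distribution, so the same proof applies to disjunctions. ■

## 6 Discussion

The proof turns on what happens between lengths $q$ and $q+1$. When $|W|\le q$, a correct variable is worth exactly $\delta$ there, and a wrong one at most $\delta-2\delta^2$. With the tolerance between these values, a beneficial addition followed by a deletion has the effect of a favorable swap. The same tolerance is large enough to let long hypotheses shrink.

The simplicity has a price. The tolerance is tuned to within about $\delta^2$ of a power of two, whereas the swapping algorithm on short hypotheses works with any sufficiently small inverse polynomial tolerance. Also, a neutral deletion may lower performance by nearly $\delta$, so we do not obtain the strictly monotonic evolution that [4] establishes for short hypotheses. Neither property is required by the definition of evolvability or asserted in the theorem of [1].
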